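# A Short Proof for the Critical Budget of Interdiction on Multicommodity Network Flows

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we give a short proof of the main theorem of Zhang and Fan on the critical budget $R_b$, the least budget with which an interdictor of nodes and arcs can stop every delivery in a multicommodity network. For positive capacities, supplies and demands, the theorem says that $R_b$ is the minimum interdiction cost of a disconnect set, under both continuous and binary interdiction. Hence $R_b$ does not depend on the capacities, supplies or demands. Our proof takes two paragraphs and uses no auxiliary result. It also gives an explicit amount that can still be delivered under any smaller budget. Additionally, we recover their maximum flow estimates for $R_b$, and their condition for an increased budget to be effective under binary interdiction. We prove their corresponding condition for continuous interdiction when each commodity has one source whose supply covers its demand, and show that it can fail with two sources.

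**Keywords** Network interdiction · Multicommodity flow · Critical budget · Disconnect set

## 1 Introduction

In a network interdiction problem, one player spends a limited budget on damaging a network, and a second player operates what is left. Wollmer [1] and Wood [2] studied the removal of arcs to reduce a maximum flow. Phillips [3] allowed arcs to be partially destroyed. Lim and Smith [4] treated both complete and partial interdiction of multicommodity flows.

Another line of work fixes the damage and asks for its price. Bellmore et al. [5] gave algorithms for minimum multicommodity disconnecting sets. Zenklusen [6] studied the least budget that decreases the maximum flow of a planar network. Bentoumi et al. [7] considered the cheapest removal of arcs that brings the maximum flow down to a target. For one commodity and complete removals, it is folklore that stopping all flow costs as much as a cheapest cut. For example, Chestnut and Zenklusen [8] note that an affordable cut is an optimal attack.

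Zhang and Fan [9] considered many commodities, each with several sources and destinations, and partial or complete interdiction of both nodes and arcs. Their main result concerns the least budget $R_b$ that leaves all demand unsatisfied, and it has four parts. (Statement numbers refer to their manuscript of December 28, 2015.)

- (a) $R_b$ is the same for continuous and binary interdiction [9, Theorem 2].
- (b) $R_b$ does not depend on the supply and demand amounts [9, Lemma 1].
- (c) $R_b$ does not depend on the node and arc capacities [9, Lemma 2].
- (d) $R_b$ is the minimum interdiction cost of a disconnect set [9, Theorem 4].

Their proof is the only one we know for this model. It first converts nodes into arcs. It then obtains (a) by perturbing a fractional plan, (b) by comparing two networks, and (c) by changing one capacity at a time, with separate cases for the two possible inequalities. Finally, it uses (a) and (c) to obtain (d).

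In this paper, we compute $R_b$ directly, for both kinds of interdiction at once. The answer involves no capacity, supply or demand, so (a)–(c) need no argument of their own. The key step is to look only at the elements that a plan damages heavily. If the budget is too small, these elements are too cheap to form a disconnect set, and some path avoids them. The network transformation, the perturbation, the comparisons and the induction over capacities all disappear, and the conclusion becomes quantitative.

The ingredients are classical. The estimate for heavily damaged elements is Markov's inequality, and the summation over unreachable nodes is the cut argument of Ford and Fulkerson [10]. The observation that a partially damaged path still carries some flow appears inside the proofs in [9].

Section 2 states the model. Section 3.1 contains the whole proof of (a)–(d). Sections 3.2 and 3.3, which that proof does not use, treat the results of [9] on estimating $R_b$ and on increasing the budget. Section 4 gives two examples, and Section 5 concludes.

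## 2 Model for Network Interdiction Problem

Let $G=(N,A)$ be a finite directed network, and call the members of $E=N\cup A$ *elements*. Each element $e$ has a capacity $u_e>0$ and an interdiction cost $q_e\ge 0$. For $Z\subseteq E$, write $q(Z)=\sum_{e\in Z}q_e$. Each commodity $k$ in a finite set $K$ has disjoint nonempty sets $S(k)$ of sources and $D(k)$ of destinations, with supplies $s_i^k>0$ and demands $d_j^k>0$. The total demand is denoted by $\Delta$. In [9], supplies balance demands and the intact network can carry them. We do not need these two assumptions.

For nonnegative numbers $\mathbf z=(z_{ij}^k)$, the *net inflow* of commodity $k$ at node $j$ is

$$n_j^k=\sum_{i:(i,j)\in A}z_{ij}^k-\sum_{i:(j,i)\in A}z_{ji}^k .$$

We call $\mathbf z$ a *flow* if $n_j^k=0$ whenever $j\notin S(k)\cup D(k)$. Its *value* is $|\mathbf z|=\sum_{k}\sum_{j\in D(k)}n_j^k$. The *load* $\ell_e$ of an arc is the total flow on it, and the load of a node is the total flow on the arcs leaving it.

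A *plan* is a vector $\mathbf y\in[0,1]^E$ for *continuous interdiction*, or $\mathbf y\in\{0,1\}^E$ for *binary interdiction*. Its cost is $\sum_e q_ey_e$. A flow is *feasible* under $\mathbf y$ if

$$\ell_e\le u_e(1-y_e),\qquad 0\le -n_i^k\le s_i^k,\qquad 0\le n_j^k\le d_j^k \tag{1}$$

for all $e\in E$, $k\in K$, $i\in S(k)$ and $j\in D(k)$. The unsatisfied demand under the worst plan with budget $R\ge0$ is

$$F(R)=\max_{\mathbf y\text{ of cost at most }R}\ \ \min_{\mathbf z\text{ feasible under }\mathbf y}\ \big(\Delta-|\mathbf z|\big). \tag{2}$$

This is formulation (8) of [9] with its slack variables eliminated. The zero flow is always feasible, so $F(R)\le\Delta$. The *critical budget* $R_b$ is the least $R$ with $F(R)=\Delta$.

Paths are directed and simple, and may consist of one node. A path *uses* the elements that it loads, namely its arcs and all its nodes except the last. A set $Z\subseteq E$ is a *disconnect set* if, for every $k$, each path from $S(k)$ to $D(k)$ uses an element of $Z$. For example, $A$ is a disconnect set. Let

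$$\tau=\min\{q(Z): Z\text{ is a disconnect set}\}. \tag{3}$$

This is the optimal value of formulation (10) of [9]. The last node of a path must be left uncounted there too, because node capacities in [9] restrict only outgoing flow (see Example 1).

## 3 Interdiction Budget Analysis

### 3.1 Critical budget $R_b$

**Theorem 1** *In the model of Section 2, let $m>0$ be the smallest of all capacities, supplies and demands. For both continuous and binary interdiction,*

$$F(R)\le\Delta-m\,(1-R/\tau)\quad\text{if }0\le R<\tau,\qquad\qquad F(R)=\Delta\quad\text{if }R\ge\tau .$$

*In particular, $R_b=\tau$.*

*Proof.* Suppose $R<\tau$. Take any plan $\mathbf y$ of cost at most $R$, and let $Z=\{e: y_e>R/\tau\}$. If $q(Z)\ge\tau$, the plan would cost more than $(R/\tau)\,q(Z)\ge R$. Thus $q(Z)<\tau$, and $Z$ is not a disconnect set. So for some $k$, there is a path from $S(k)$ to $D(k)$ that uses only elements with $y_e\le R/\tau$. Each of them keeps capacity at least $m(1-R/\tau)$, and this amount exceeds no supply or demand. Sending this amount of commodity $k$ along the path is therefore feasible, which proves the inequality.

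Suppose $R\ge\tau$. Take a disconnect set $Z$ of cost $\tau$, set $y_e=1$ on $Z$ and $y_e=0$ elsewhere, and let $\mathbf z$ be any feasible flow. Fix $k$, and let $W$ be the set of nodes that cannot be reached from $S(k)$ by a path using no element of $Z$. Then $W$ contains $D(k)$ and is disjoint from $S(k)$. Arcs inside $W$ cancel when net inflows are added, so

$$\sum_{j\in D(k)}n_j^k=\sum_{j\in W}n_j^k\le\sum_{(i,j)\in A:\ i\notin W,\ j\in W}z_{ij}^k. \tag{4}$$

Every arc $(i,j)$ in the last sum has $i\in Z$ or $(i,j)\in Z$, since otherwise $j$ could be reached through $i$. By (1), such an arc carries no flow. This holds for every $k$, so $|\mathbf z|=0$ and $F(R)=\Delta$. $\square$

The equality $R_b=\tau$ is statement (d). Definition (3) involves only the graph, the sets $S(k)$ and $D(k)$, and the interdiction costs, which gives (a), (b) and (c).

### 3.2 Estimating $R_b$ by maximum flows

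Let $\varphi$ be the largest value of a flow that satisfies $\ell_e\le q_e$ for all $e\in E$, with no limits on supplies or demands. This is formulation (9) of [9]. Inequality (4) also yields Theorems 3 and 5 of [9].

**Corollary 1** *In the model of Section 2, $\varphi\le R_b$. Equality holds if there is only one commodity.*

*Proof.* Let $Z$ be a disconnect set of cost $\tau$. Inequality (4) holds for every flow, and each arc on its right side belongs to $Z$ or leaves a node of $Z$. Summing over $k$ gives $|\mathbf z|\le\sum_{e\in Z}\ell_e$. Hence $\varphi\le q(Z)=R_b$.

For one commodity, we use the max-flow min-cut theorem [10]: in a directed network with nonnegative arc capacities and disjoint sets of sources and sinks, the maximum flow value equals the least capacity of an arc set meeting all source–sink paths. Replace each node $i$ by an arc $(i',i'')$ of capacity $q_i$, and each arc $(i,j)$ by an arc $(i'',j')$ of capacity $q_{(i,j)}$. Place each source or destination $i$ at $i'$. A flow in the new network gives a flow in $G$ of the same value with $\ell_e\le q_e$. The arcs of a source–sink path correspond exactly to the elements used by a source–destination path in $G$, and conversely. Hence $\varphi\ge\tau=R_b$. $\square$

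### 3.3 Effects of a larger budget

Let $\mathscr D$ be the set of all subset sums of the demands $d_j^k$, and let $C=\max_e q_e$. Part (i) below is Theorem 10 of [9]. Part (ii) is Theorem 8 of [9] with an added hypothesis on the sources, and Example 2 shows that this hypothesis cannot be dropped. The averaging idea in the proof is due to Zhang and Fan. What we add is the check that the source has supply left.

**Theorem 2** *In the model of Section 2, suppose that $F(R)\notin\mathscr D$.*

*(i) For binary interdiction, $F(R+C)>F(R)$.*

*(ii) For continuous interdiction, if each commodity has a single source whose supply is at least the total demand for that commodity, then $F(R+\delta)>F(R)$ for every $\delta>0$.*

*Proof.* Put $\delta=C$ in case (i), and suppose that $F(R+\delta)\le F(R)$. Let $\mathbf y$ be an optimal plan for budget $R$, and let $Z=\{e:y_e=1\}$. Since $\Delta\in\mathscr D$, we have $F(R)\ne\Delta$, and so $Z\ne E$.

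For each $e\notin Z$, raise $y_e$ alone at an extra cost of at most $\delta$: to $1$ in case (i), and by a small positive amount in case (ii). The raised plan admits a feasible flow $\mathbf z^{(e)}$ of value at least $\Delta-F(R)$. Under $\mathbf y$, this flow is optimal and leaves spare capacity on $e$. The average $\bar{\mathbf z}$ of these flows is therefore optimal under $\mathbf y$, and leaves spare capacity on every element outside $Z$.

As $F(R)\notin\mathscr D$, some $k$ and $j\in D(k)$ satisfy $0<n_j^k<d_j^k$ in $\bar{\mathbf z}$. Define $W$ from $Z$ and $k$ as in Theorem 1. No flow enters $W$, and the net inflows of commodity $k$ in $W$ are nonnegative, so they are all zero. Thus $j\notin W$, and some path from a source $i\in S(k)$ to $j$ uses no element of $Z$.

The source $i$ has unused supply in $\bar{\mathbf z}$. In case (i), this is because $i\notin Z$ and $\mathbf z^{(i)}$ sends nothing out of $i$. In case (ii), it is because the net outflow at $i$ equals the delivered amount of commodity $k$, which is less than its total demand. We can therefore send a little more along the path, contrary to the optimality of $\bar{\mathbf z}$. $\square$

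## 4 Numerical Examples

Both examples have one commodity and use continuous interdiction.

**Example 1** Take a single arc $(s,t)$, with the supply at $s$, the demand at $t$ and all capacities equal to $1$. Let $q_s=q_{(s,t)}=10$ and $q_t=1$. Then $\tau=10$, and $F(R)=R/10$ for $0\le R\le10$. Thus the inequality in Theorem 1 can be tight. Removing $t$ costs only $1$ but stops no delivery, which is why the last node of a path is not counted in (3). If the arc had capacity $0$, then $R_b$ would be $0$, so positive capacities are needed for (c) and (d).

**Example 2** Take two sources $s_1,s_2$ with supply $1$ each, one destination $t$ with demand $2$, and arcs $(s_1,t)$ and $(s_2,t)$. Let all capacities and interdiction costs be $10$. Spending $r\le10$ on one of the two routes can reduce its capacity to $10-r$ and no further, which causes a loss of $\max\{0,r-9\}$. This gives the following values.

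| $R$ | $[0,9]$ | $[9,10]$ | $[10,19]$ | $[19,20]$ | $[20,\infty)$ |
|---|---|---|---|---|---|
| $F(R)$ | $0$ | $R-9$ | $1$ | $R-18$ | $2$ |

Here $R_b=20=\tau$, in agreement with Theorem 1. However, $\mathscr D=\{0,2\}$ while $F(10)=F(11)=1$, so Theorem 8 of [9] can fail for a commodity with several sources. The function $F$ also has three plateaus, which exceeds the bound $|\mathscr D|$ in Corollary 2 of [9].

## 5 Conclusions

In this paper, we have proved Zhang and Fan's theorem on $R_b$ by exhibiting one path when the budget is below $\tau$, and one disconnect set otherwise. The agreement of continuous and binary interdiction, and the independence from the positive capacities, supplies and demands, are then read from the formula $R_b=\tau$.

The argument works because any positive delivery defeats the interdictor, and a single path is enough for that. It does not address the other critical budget $R_a$ of [9], beyond which some demand goes unsatisfied, since that budget depends on the capacities. A comparably simple description of $R_a$ for networks with special structure is a direction for further work.
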